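# The Worst Case of Product Entry: Surplus Bounds under Linear Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper measures the largest harm that entry can cause in the characteristics-based linear demand model of Rodrigues (2026). Firms compete in prices, prices solve the interior first-order conditions, and any mix of substitutes and complements is allowed. If incumbents keep their designs and entrants at least break even, entry destroys at most one ninth of welfare, and this constant is best possible. With $n$ incumbent firms, consumers keep at least a fraction $16/(n+16)$ of their surplus, and a single entrant can leave them with only $16/(n+9)$. With one incumbent, neither measure falls. Redesign changes these conclusions. With one incumbent, one entrant and two attributes, every pure design equilibrium can lose almost all welfare and consumer surplus. Starting from a single-product monopoly, the worst-case share of welfare that survives is, up to constant factors, the incumbent's profit margin net of design costs.

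**JEL**: D43, D61, L13, L15.

**Keywords**: linear demand, entry, product design, price competition, complements, consumer surplus, worst-case bounds.

## 1 Introduction

Suppose a regulator must decide whether to admit a new product. She knows how surplus is currently divided between consumers and firms. She does not know what the product will look like, which existing goods it will complement or replace, or how it will be priced. How much can be lost by letting it in?

Rodrigues (2026) provides a natural model for this question. A good's attributes determine both its value and its cross-price effects, so demand for any new good is well defined. His Section 7 studies one incumbent and one entrant whose goods barely overlap. He remarks that entry raises consumer surplus by construction, and argues that the incumbent responds by designing away from the newcomer. This paper determines how far that favourable picture extends. As in his paper, prices are given by the interior first-order conditions.

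I first hold incumbents' designs fixed and treat their design costs as sunk. Let $\sigma$ be the consumers' share of welfare before entry. Whatever entrants sell and charge, provided they cover their costs, at least a fraction

$$\frac{(1+\sigma)^2}{1+3\sigma}\ \ge\ \frac89$$

of welfare remains. The bound is best possible for every $\sigma$, even with a single entrant in Bertrand equilibrium.

Consumers are less well protected. They never lose when there is one incumbent firm, but they can lose when there are two. With $n$ incumbent firms, the worst-case fraction of their surplus that remains is $(16+o(1))/n$. With single-product incumbents and $K$ attributes it is $(16+o(1))/K$, however many firms there are.

I then let single-product firms choose their designs afresh, and count design costs in welfare. Now even a monopoly is unsafe. In an example with two attributes, the incumbent leaves the market in every pure equilibrium, and an arbitrarily small fraction of welfare survives. A matching lower bound identifies the cause. If the monopolist's profit is a fraction $\theta$ of its revenue, every pure equilibrium with any number of entrants retains at least $\theta/21$ of welfare, while the example retains $O(\theta)$. With one attribute, a constant fraction always survives.

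Section 2 discusses earlier work and Section 3 presents the model. Section 4 treats fixed designs and Section 5 treats redesign. Section 6 gives numerical examples, and Section 7 concludes. Lemmas are proved in the Appendix.

## 2 Literature Review

The model belongs to a line of work that starts from the hedonic linear demand system of Pellegrino (2025). Miyashita (2026) endogenises characteristics under quantity competition and compares oligopoly with multi-product monopoly for a fixed set of goods. Rodrigues (2026) introduces the design-then-price game used here. Neither bounds the losses from entry.

That entry can do harm is well known. Business stealing can make entry excessive (von Weizsäcker, 1980; Mankiw and Whinston, 1986). Shifting output to an inefficient producer can lower welfare (Lahiri and Ono, 1988; Pang et al., 2019), and Friberg and Ganslandt (2005) find a related loss from trade under price competition. Chen and Riordan (2008) show that a second seller can raise prices. Spence (1976) shows that markets can select the wrong products, because survival depends on profit and not on surplus. My examples use these mechanisms, together with the complements effect of Cournot (1838).

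The number $8/9$ also has a textbook precedent. It is the welfare ratio when a second firm joins a linear homogeneous-good Cournot market and just covers its fixed cost. Here it is shown to be the exact worst case under price competition, across all linear demand systems generated by a strictly concave quadratic utility.

The closest paper in method is Harks and von Falkenhausen (2013), who propose worst-case comparative statics between two equilibria. They prove that a positive price shock in an affine multimarket Cournot model lowers welfare by at most one sixth. Their firms set quantities, and the set of goods does not change.

A larger literature compares an equilibrium with an optimum. Examples are Anderson and Renault (2003) for Cournot welfare, and Farahat and Perakis (2009) and Chen, Jiang and Jasin (2026) for Bertrand profit. That approach cannot give a constant here, because $n$ sellers of perfect complements attain only $(2n+1)/(n+1)^2$ of optimal welfare.

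Mathematically, the consumer surplus bounds measure the failure of squaring to preserve the order of positive matrices. They are relatives of the Kantorovich-type inequalities of Fujii et al. (1997), although the proofs below do not use those results.

## 3 Theoretical Framework

### 3.1 Setup

A representative consumer chooses quantities $q$ to maximise $q'\delta-\frac12q'Mq-q'p$, where

$$M=I+SS',\qquad \delta=Sb+v.$$

Row $i$ of $S$ is the design $s_i\in\mathbb R^K$ of good $i$. The vector $b>0$ holds attribute utilities, and $v$ is a latent shock. This is Rodrigues's model with price sensitivity $\phi=-1$ and salience absorbed into the units of the attributes. Marginal costs are zero.

Write $B=M^{-1}$, so that demand is $B(\delta-p)$. For a matrix $X$, let $\operatorname{bd}(X)$ replace by zero every entry linking goods of different firms. Put $D=\operatorname{bd}(B)^{-1}$. The first-order conditions for prices give

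$$p=Dq,\qquad (M+D)q=\delta,\qquad CS=\tfrac12q'Mq,\qquad R=q'Dq, \tag{1}$$

where $CS$ is consumer surplus and $R$ is total revenue. In particular, $q'\delta=2CS+R$.

Following Rodrigues, I use these formulas without adjusting for corner solutions. The fixed-design examples will also be shown to be Nash equilibria when quantities must be non-negative. Throughout, $|\cdot|$ is the Euclidean norm, and $X\preceq Y$ means that $Y-X$ is positive semidefinite.

### 3.2 Entry

Before entry, $n$ incumbent firms each own one or more goods, and $\delta\ne0$. New firms then add any number of goods. The enlarged market has parameters $\tilde M$ and $\tilde\delta$. Let $J$ be the matrix that pads a vector of incumbent quantities with zeros. With incumbents' designs fixed, $J'\tilde MJ=M$ and $J'\tilde\delta=\delta$. Define

$$\tilde B=J'\tilde M^{-1}J,\qquad \tilde D=\operatorname{bd}(\tilde B)^{-1},\qquad E=\tilde B-B.$$

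Entrants may charge any prices. I require only that each incumbent best-responds. Let $\tilde q$ be the post-entry bundle and $x=J'\tilde q$ the incumbents' part of it. Incumbents then charge $\tilde Dx$, so

$$J'\tilde M\tilde q+\tilde Dx=\delta,\qquad \widetilde{CS}=\tfrac12\tilde q'\tilde M\tilde q,\qquad \tilde R=x'\tilde Dx, \tag{2}$$

where $\tilde R$ is the revenue of the incumbents alone.

Welfare is $W=CS+R$ before entry and $\tilde W=\widetilde{CS}+\tilde R+\pi_E$ after it. Here $\pi_E$ is the entrants' total profit net of all entry and design costs, and I assume $\pi_E\ge0$.

**Lemma 1**: *(i) $E\succeq0$ and $\tilde D\preceq D$. (ii) Every positive semidefinite matrix $X$ indexed by incumbent goods satisfies $X\preceq n\operatorname{bd}(X)$. (iii) There is an invertible $T$ with $T'MT=I$ and $T'DT=\operatorname{diag}(\mu_j)$, where $0<\mu_j\le n$.*

The fixed-design examples all come from the next construction, in which every firm sells one good and the entrant has index $0$.

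**Lemma 2**: *Let incumbents face demand $\alpha-Bp$, with $B\succ0$ and $\alpha\neq0$. Choose a vector $c$, prices $p$ and a number $q_0$ such that $\bar x=\alpha-Bp$ satisfies*

$$\bar x_i+c_iq_0=(B_{ii}+c_i^2)\,p_i\quad\text{for every incumbent } i. \tag{3}$$

*Put $\beta=2q_0+c'p$. There is a new good whose entry gives the demand system*

$$q_0=\beta-p_0-c'p,\qquad x=\alpha-Bp+cq_0 .$$

*The chosen $p$ and $p_0=q_0$ solve all firms' first-order conditions, and $\widetilde{CS}=\frac12\bar x'B^{-1}\bar x+\frac12q_0^2$. After a change of quantity units, this market has the form of Section 3.1 with $K=n+1$ and $v=0$.*

**Lemma 3**: *Let single-product firms satisfy their first-order conditions at positive prices. Suppose that doubling any one price leaves all linear demands non-negative. Then these prices are a Nash equilibrium when the consumer is restricted to non-negative bundles.*

## 4 Entry with Fixed Incumbent Designs

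The bounds in this section hold for every realisation of $v$ and every design of the new goods.

### 4.1 Welfare

**Proposition 1**: *Let $\sigma=CS/W$. Every post-entry outcome satisfies*

$$\tilde W\ \ge\ \frac{(1+\sigma)^2}{1+3\sigma}\,W\ \ge\ \frac89\,W
\qquad\text{and}\qquad 2\widetilde{CS}+\tilde R\ \ge\ 2CS+R .$$

*For each $\sigma\in(0,1)$, the first bound is approached as $n\to\infty$ by markets with $n$ single-product incumbents and one single-product entrant. In these markets entry is costless, and all firms are in Nash equilibrium with positive prices and quantities.*

*Proof*: Fix $\omega>0$ and a vector $y$ indexed by incumbent goods. By (2) and the arithmetic-geometric mean inequality,

$$y'\delta=(Jy)'\tilde M\tilde q+y'\tilde Dx\ \le\ \tfrac12y'My+\widetilde{CS}+\tfrac1{4\omega}\,y'\tilde Dy+\omega\tilde R .$$

Use $\tilde D\preceq D$, set $y=tq$, and optimise over $t$:

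$$\widetilde{CS}+\omega\tilde R\ \ge\ \max_t\Big\{t(2CS+R)-t^2\Big(CS+\frac R{4\omega}\Big)\Big\}=\frac{(2CS+R)^2}{4CS+R/\omega}. \tag{4}$$

The case $\omega=1$ gives the first bound, since $\pi_E\ge0$. The identity $9(1+\sigma)^2-8(1+3\sigma)=(3\sigma-1)^2$ gives the second. The case $\omega=\frac12$ gives the third.

For sharpness, put $\mu=(1-\sigma)/(2\sigma)$ and take $n>\max\{1,\mu\}$. Let $B$ have unit diagonal and off-diagonal entries $(\mu-1)/(n-1)$. Its eigenvalues are $\mu$, on the vector $\mathbf 1$, and $(n-\mu)/(n-1)>0$. Let $\alpha=(1+\mu)\mathbf 1$. Before entry $p=q=\mathbf 1$, so $R=n$ and $CS=n/(2\mu)$. The consumers' share is therefore $\sigma$.

Apply Lemma 2 with

$$\gamma=n^{-1/4},\qquad c=-\gamma\mathbf 1,\qquad p_i=\bar p=\frac{1+\mu}{2+\mu},\qquad q_0=\frac{(1-\gamma^2)\bar p}{\gamma}.$$

Then $\bar x_i=2\bar p$ and $x_i=(1+\gamma^2)\bar p$, so (3) holds. Counting the entrant's revenue $q_0^2$,

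$$\tilde W=\frac{2n\bar p^2}{\mu}+n(1+\gamma^2)\bar p^2+\frac32q_0^2=\frac{n(1+\mu)^2}{\mu(2+\mu)}+O(\sqrt n).$$

The leading term equals the right side of (4) at $\omega=1$.

It remains to check Lemma 3. Doubling $p_0$ raises every $x_i$. Doubling $p_i$ raises $q_0$ and lowers $x_j$ by $(B_{ij}+\gamma^2)\bar p\le x_j$. Before entry, doubling $p_i$ lowers $q_j$ by $B_{ij}\le1=q_j$. So both price vectors are Nash equilibria. $\square$

### 4.2 Consumer Surplus

**Proposition 2**: *Every post-entry outcome satisfies the following.*

*(i) If $n=1$, then $\widetilde{CS}\ge CS$ and $\tilde W\ge W$.*

*(ii) For every $n$, $\ \widetilde{CS}\ge\dfrac{16}{n+16}\,CS$.*

*(iii) If incumbents are single-product firms, $\ \widetilde{CS}\ge\dfrac{16}{(\sqrt K+7)^2}\,CS$.*

*Proof*: (i) Here $D=M$ and $\tilde D=\tilde B^{-1}$. Hence $\delta'B\delta=8CS$ and $W=3CS$. Put $g_\pm=\tilde M\tilde q\pm J\tilde Dx$. Expanding,

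$$g_+'\tilde M^{-1}g_+=2\widetilde{CS}+3\tilde R,\qquad 0\le g_-'\tilde M^{-1}g_-=2\widetilde{CS}-\tilde R .$$

Since $J'g_+=\delta$,

$$8CS=\max_y\{2g_+'Jy-(Jy)'\tilde M(Jy)\}\le g_+'\tilde M^{-1}g_+=2\widetilde{CS}+3\tilde R .$$

Because $\tilde R\le2\widetilde{CS}$, the right side is at most $8\widetilde{CS}$ and also at most $\frac83(\widetilde{CS}+\tilde R)$. This proves both claims.

For the other two parts, define

$$H(y)=y'(M+2D+DBD)y,\qquad \tilde H(y)=y'(M+2\tilde D+\tilde D\tilde B\tilde D)y .$$

By (2), $y'\delta=\tilde q'(\tilde MJy+J\tilde Dy)$. The Cauchy-Schwarz inequality gives $(y'\delta)^2\le2\widetilde{CS}\cdot\tilde H(y)$. At $y=(M+D)^{-1}Mq$ we have $y'\delta=H(y)=2CS$. Therefore

$$\tilde H\le\rho H\quad\Longrightarrow\quad\widetilde{CS}\ge CS/\rho. \tag{5}$$

(ii) By (i) we may assume $n\ge2$. Lemma 1 gives $E\preceq(n+4)(\tilde D^{-1}-D^{-1})$ and $F:=(n+4)D^{-1}-B\succ0$. Hence $\tilde B\preceq(n+4)\tilde D^{-1}-F$. With $w=\tilde Dy$,

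$$\tilde H(y)\le y'My+(n+6)\,y'w-w'Fw\le y'My+\frac{(n+6)^2}{4}\,y'F^{-1}y .$$

The last expression no longer depends on the entrants. In the basis of Lemma 1(iii), both it and $H$ are diagonal. For an eigenvalue $\mu\in(0,n]$, the coefficient of $H$ is $(1+\mu)^2$, and that of the upper bound is

$$1+\frac{(n+6)^2\mu}{4(n+4-\mu)}=(1+\mu)^2+\frac{\mu(n+2-2\mu)^2}{4(n+4-\mu)} .$$

So (5) applies with $\rho=1+n/16$ if the following quantity is non-negative:

$$n(n+4-\mu)(1+\mu)^2-4\mu(n+2-2\mu)^2=(1-\mu)^2\big[n(n+4-\mu)-16\mu\big]+12n\mu^2 .$$

The bracket is at least $4n-16\mu$. If $\mu\le\frac12$, it is non-negative because $n\ge2$. If $\mu\ge\frac12$, it is at least $-12n$, and $(1-\mu)^2\le\mu^2$. The quantity is non-negative in both cases.

(iii) Now $D$ and $\tilde D$ are diagonal, with entries $d_i=1/B_{ii}$ and $\tilde d_i\le d_i$. Also $E_{ii}=1/\tilde d_i-1/d_i$. Define the stacked vector

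$$Ly=\Big(B^{1/2}(\tilde D-\tfrac12D)y,\ \ E^{1/2}\tilde Dy\Big).$$

We have $\tilde H(y)=|B^{1/2}(M+\tilde D)y|^2+|E^{1/2}\tilde Dy|^2$. The triangle inequality then gives

$$\sqrt{\tilde H(y)}\le|B^{1/2}(M+\tfrac12D)y|+|Ly|\le\sqrt{H(y)}+|Ly| .$$

I use two estimates of $L$. For a coordinate vector $e_i$,

$$|Le_i|^2=\frac{(\tilde d_i-d_i/2)^2}{d_i}+\tilde d_i^{\,2}\Big(\frac1{\tilde d_i}-\frac1{d_i}\Big)=\frac{d_i}4 .$$

For any $y$, the inequalities $B,E\preceq\tilde B\preceq I$ give $|Ly|^2\le\frac54|Dy|^2$.

The matrix $I-B$ has rank at most $K$ and eigenvalues in $[0,1)$, so $\sum_i(1-B_{ii})\le K$. For $\nu\in(0,1)$, at most $K/(1-\nu)$ goods therefore have $B_{ii}\le\nu$. Split $y=y_1+y_2$, where $y_1$ is supported on those goods and $y_2$ on the rest, for which $d_i<1/\nu$. Applying the first estimate to $y_1$ and the second to $y_2$,

$$|Ly|\le\frac12\sqrt{\frac{K}{1-\nu}\,y_1'Dy_1}+\frac12\sqrt{\frac5\nu\,y_2'Dy_2}\le\frac12\sqrt{\Big(\frac K{1-\nu}+\frac5\nu\Big)\,y'Dy}.$$

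Take $\nu=\sqrt5/(\sqrt K+\sqrt5)$. Since $4\mu\le(1+\mu)^2$, we have $4y'Dy\le H(y)$. Thus $|Ly|\le\frac14(\sqrt K+\sqrt5)\sqrt{H(y)}$. As $4+\sqrt5<7$, (5) completes the proof. $\square$

Both (ii) and (iii) have the correct leading constant.

**Proposition 3**: *For every $n\ge3$ there is a market with $n$ single-product incumbents, one single-product entrant and $K=n+1$ attributes in which*

$$\frac{\widetilde{CS}}{CS}=\frac{16}{n+9}=\frac{16}{K+8}.$$

*Before and after entry, all firms are in Nash equilibrium with positive prices and quantities.*

*Proof*: Let $B=I$ and $\alpha_i=(n+9)/2$. Before entry the incumbents are independent monopolists, and $CS=n(n+9)^2/32$.

Apply Lemma 2 with $c=\mathbf 1$, $p_i=(n+3)/2$ and $q_0=n$. Then $\bar x_i=3$, condition (3) holds, and $\widetilde{CS}=(9n+n^2)/2$. This gives the stated ratio.

Doubling $p_0$ leaves $x_i=3$. Doubling $p_i$ leaves $q_0=(n-3)/2\ge0$, $x_i=0$ and $x_j\ge3$ for $j\ne i$. Lemma 3 therefore applies. $\square$

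### 4.3 Discussion

The two kinds of harm come from different entrants. In Proposition 1, the new good is a substitute for every incumbent good. It comes to serve about half of consumption, displacing sales that carried a markup, while its own revenue is a vanishing share of welfare.

In Proposition 3, the new good is a device used with one unit of each incumbent good. Incumbents raise their prices to profit from it, and stand-alone consumption almost disappears. The stacked markups leave consumers with little surplus from the device itself.

The two harms never occur together. By the last inequality in Proposition 1, incumbents gain at least twice what consumers lose. In particular, entry that lowers incumbents' total revenue always benefits consumers.

The examples with ratios $8/9$ and $16/(n+9)$ both start from $B=I$. This is the independent-goods structure that Rodrigues obtains under attribute exclusivity.

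## 5 Entry with Redesign

I now turn to the two-stage game of Rodrigues (2026, Sections 5 and 6), setting $v=0$ as he does there. Single-product firms simultaneously choose $s_i\in\mathbb R^K$ at cost $\kappa_i=\frac12s_i'C_is_i$, with $C_i\succ0$. Prices then follow (1). Firm $i$ has revenue $R_i=d_iq_i^2$ and profit $\pi_i=R_i-\kappa_i$, where $d_i=1/B_{ii}$.

A *design equilibrium* is a pure Nash equilibrium of this game. The design $s_i=0$ sells nothing and costs nothing, so equilibrium profits are non-negative. Net welfare is $\mathcal W=CS+\sum_i\pi_i$.

Before entry, firm 1 is alone. Write $m(s)=\sqrt{2s'C_1s}$. For a unit vector $a$, the design $ta$ earns

$$\frac14\Big[\frac{(a'b)^2t^2}{1+t^2}-m(a)^2t^2\Big].$$

If $a'b>m(a)$, the best intensity satisfies $1+t^2=a'b/m(a)$. The monopolist therefore picks the unit vector $a$ that maximises $a'b-m(a)$, and I assume this maximum is positive. With $m=m(a)$, the monopoly outcome is

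$$\Pi^{\rm mon}=\frac{(a'b-m)^2}4,\qquad R^{\rm mon}=\frac{a'b\,(a'b-m)}4,\qquad CS^{\rm mon}=\frac{R^{\rm mon}}2 .$$

Its *net margin* is $\theta=\Pi^{\rm mon}/R^{\rm mon}=1-m/(a'b)$. Its net welfare satisfies $\mathcal W^{\rm mon}\le\frac32R^{\rm mon}$.

### 5.1 Two Firms and Two Attributes

**Proposition 4**: *Let $K=2$ and $b=(1-4\varepsilon,\,5\varepsilon)$. Let the incumbent's design $s$ and the entrant's design $u$ cost*

$$\tfrac14\big[s_1^2+(s_2-s_1)^2\big]\qquad\text{and}\qquad\tfrac14\big[\varepsilon^{-4}u_1^2+\varepsilon^2u_2^2\big],$$

*where subscripts denote attributes. For all small $\varepsilon>0$, the incumbent is active when alone, with $\theta=(1+o(1))\varepsilon$. After entry a design equilibrium exists. In every design equilibrium $s=0$, and*

$$\frac{\mathcal W}{\mathcal W^{\rm mon}}\le(150+o(1))\,\theta,\qquad\frac{CS}{CS^{\rm mon}}\le(50+o(1))\,\theta .$$

*Proof*: All error terms refer to $\varepsilon\to0$ and are uniform over the designs considered. Here $m(s)^2=s_1^2+(s_2-s_1)^2$. Since $s'\lambda=s_1(\lambda_1+\lambda_2)+(s_2-s_1)\lambda_2$,

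$$|s'\lambda|\le m(s)\,m^*(\lambda),\qquad m^*(\lambda)^2:=(\lambda_1+\lambda_2)^2+\lambda_2^2 .$$

*Before entry.* The direction $(1,1)/\sqrt2$ gives $a'b-m(a)=\varepsilon/\sqrt2$. Every direction satisfies $a'b-m(a)\le(m^*(b)-1)m(a)=(\varepsilon+O(\varepsilon^2))m(a)$. Any limit of optimal directions has $a_1\ge m(a)$, and so equals $(1,1)/\sqrt2$. The maximum of $a'b-m(a)$ is therefore $(1+o(1))\varepsilon/\sqrt2$. Hence $\theta=(1+o(1))\varepsilon$, and both $CS^{\rm mon}$ and $\mathcal W^{\rm mon}$ equal $(1+o(1))\varepsilon/16$.

*Duopoly revenue.* Define

$$r^2=\frac{(s'u)^2}{(1+|s|^2)(1+|u|^2)},\qquad k=\frac2{2-r^2}\in[1,2),\qquad z(u)=\frac{(b'u)\,u}{2(1+|u|^2)} .$$

Then $D=(1-r^2)\operatorname{diag}(1+|s|^2,\,1+|u|^2)$. Solving (1), design $s$ earns against $u$ the revenue

$$R(s,u)=\Big(\frac{2-r^2}{4-r^2}\Big)^2\,\frac{\big[s'(b-kz(u))\big]^2}{(1-r^2)(1+|s|^2)} . \tag{6}$$

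*Step 1: entrant designs that break even.* Total revenue $q'(\delta-Mq)$ is at most $\frac14\delta'B\delta\le\frac14|b|^2$. So any $u$ that breaks even against some design has $u_1=O(\varepsilon^2)$. Put $h=u_2^2/(1+|u|^2)\in[0,1)$. Then $z(u)=(0,\frac52\varepsilon h)+O(\varepsilon^2)$. For every $k\in[1,2]$, the vector $\lambda=b-kz(u)$ satisfies

$$\lambda=(1,0)+O(\varepsilon),\qquad m^*(\lambda)^2\le1+(2-5h)\varepsilon+O(\varepsilon^2). \tag{7}$$

*Step 2: incumbent designs that break even.* Suppose $s\ne0$ breaks even against such a $u$. Put $\tau=|s|^2-(s'u)^2/(1+|u|^2)\ge0$, so that $(1-r^2)(1+|s|^2)=1+\tau$. The first factor in (6) is at most $\frac14$. Hence

$$(1+\tau)\,m(s)^2\le(s'\lambda)^2\le m(s)^2m^*(\lambda)^2 .$$

Together with (7), this gives

$$h\le\tfrac25+O(\varepsilon),\qquad\tau\le2\varepsilon+O(\varepsilon^2). \tag{8}$$

It also gives $m(s)\le|s'\lambda|\le|s_1|+O(\varepsilon)m(s)$, so $s_2=(1+o(1))s_1$. Since $u_1=O(\varepsilon^2)$,

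$$\tau\ge|s|^2-\big(|s_2|+O(\varepsilon^2)|s_1|\big)^2=(1-o(1))s_1^2 .$$

Thus $s_1^2\le(2+o(1))\varepsilon$. As $z_2(s)=(\frac12+o(1))s_1^2$, we obtain

$$|s|^2=O(\varepsilon),\qquad 0\le z_2(s)\le(1+o(1))\varepsilon . \tag{9}$$

*Step 3: the entrant's best response.* Let $s$ satisfy (9), which includes the case $s=0$. Put $\zeta=5-z_2(s)/\varepsilon\in[4-o(1),5]$. We have $r^2\le|s|^2=O(\varepsilon)$. By (6), any $u$ with $u_1=O(\varepsilon^2)$ has revenue

$$R(u,s)=\tfrac14\varepsilon^2\big(h\zeta^2+O(\varepsilon)\big). \tag{10}$$

The design $(0,1)$ earns profit $\frac14\varepsilon^2(\zeta^2/2-1+O(\varepsilon))$. A best response breaks even, so (10) applies to it, and its revenue is at least this profit. It therefore has

$$h\ge\tfrac12-\zeta^{-2}-O(\varepsilon)\ge\tfrac7{16}-o(1). \tag{11}$$

*Step 4: equilibrium.* Since $\frac7{16}>\frac25$, (8) and (11) are incompatible for small $\varepsilon$. So no design equilibrium has $s\ne0$.

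A best response $u$ to $s=0$ exists, because revenue is bounded and continuous and cost is coercive. It satisfies (11), so by Step 2 every $s\ne0$ makes a loss against it. Hence $(0,u)$ is a design equilibrium.

In any design equilibrium the entrant is thus a monopolist, with revenue at most $(\frac{25}4+o(1))\varepsilon^2$ by (10). Consumer surplus is half of that revenue, and net welfare is at most three halves of it. Dividing by $(1+o(1))\varepsilon/16$ gives the result. $\square$

### 5.2 A Matching Lower Bound

The lower bound rests on the fact that design spending cannot use up almost all gross surplus in equilibrium.

**Lemma 4**: *In every design equilibrium, $V:=2CS+R\le10\,\mathcal W$.*

**Proposition 5**: *Let any number of single-product firms, with arbitrary positive definite cost matrices, join the monopolist. Every design equilibrium satisfies*

$$\mathcal W\ \ge\ \frac{\Pi^{\rm mon}}{14}\ \ge\ \frac\theta{21}\,\mathcal W^{\rm mon}.$$

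*If $K=1$, it also satisfies $\mathcal W\ge\mathcal W^{\rm mon}/54$.*

*Proof*: Subscripts again denote firms. The Schur complement formula gives

$$d_i=1+s_i'\Big(I+\sum_{j\ne i}s_js_j'\Big)^{-1}s_i . \tag{12}$$

Put $\lambda=b-S'q$ and $G=\sum_is_is_i'/(1+d_i)$. Equation (1) reads $(1+d_i)q_i=s_i'\lambda$. Therefore $\lambda=(I+G)^{-1}b$ and $V=q'\delta=b'G(I+G)^{-1}b$.

Let firm 1 deviate to $s=ta$, where $a$ is its monopoly direction and $0<t\le1$. Hats denote values after the deviation. For $j\ne1$, the matrix inverted in (12) at most doubles in the semidefinite order, because $ss'\preceq I$. Hence $1+\hat d_j\ge(1+d_j)/2$, and

$$\hat G:=\sum_{j\ne1}\frac{s_js_j'}{1+\hat d_j}\preceq2G .$$

Let $\bar\lambda=(I+\hat G)^{-1}b$. The map $X\mapsto X(I+X)^{-1}=I-(I+X)^{-1}$ preserves the order of positive semidefinite matrices and takes values between $0$ and $I$. So

$$|b-\bar\lambda|^2\le b'(b-\bar\lambda)\le2\,b'G(I+2G)^{-1}b\le2V. \tag{13}$$

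Eliminating the rivals' quantities from (1) gives

$$\hat q_1=\frac{s'\bar\lambda}{1+\hat d_1+s'(I+\hat G)^{-1}s}.$$

The denominator is at most $1+t^2+\hat d_1$. By (12), $\hat d_1\in[1,1+t^2]$, and $d/(1+t^2+d)^2$ is increasing on that interval. The deviation therefore earns revenue at least $t^2(a'\bar\lambda)^2/(2+t^2)^2$.

Let $\ell$ be any lower bound for $a'\bar\lambda$ that holds for all $t\in(0,1]$. If $\ell>m$, choose $t^2=\xi:=1-m/\ell$. Equilibrium then requires

$$\pi_1\ge\xi\Big[\frac{\ell^2}{(2+\xi)^2}-\frac{m^2}4\Big]=(\ell-m)^2\,\frac{(1+\xi)(4-\xi-\xi^2)}{4(2+\xi)^2}\ge\frac{(\ell-m)^2}9 .$$

The last step uses $9(1+\xi)(4-\xi-\xi^2)-4(2+\xi)^2=(1-\xi)(20+31\xi+9\xi^2)$. Whether or not $\ell>m$, it follows that

$$\ell-m\le3\sqrt{\pi_1}. \tag{14}$$

By (13) we may take $\ell=a'b-\sqrt{2V}$. Lemma 4 and $\pi_1\le\mathcal W$ give

$$2\sqrt{\Pi^{\rm mon}}=a'b-m\le\sqrt{2V}+3\sqrt{\pi_1}\le(\sqrt{20}+3)\sqrt{\mathcal W}.$$

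Since $(\sqrt{20}+3)^2<56$, the first inequality follows. The second follows from $\Pi^{\rm mon}=\theta R^{\rm mon}\ge\frac23\theta\,\mathcal W^{\rm mon}$.

Now let $K=1$, so that $a=1$. By (13) we may take $\ell=b-2V/b$. Then (14) implies that either $V\ge b(b-m)/4=R^{\rm mon}$ or $\pi_1\ge(b-m)^2/36=\Pi^{\rm mon}/9$. In the first case, Lemma 4 gives $\mathcal W\ge R^{\rm mon}/10$.

In the second case, note that $R_1=d_1s_1^2\lambda^2/(1+d_1)^2\le s_1^2b^2/4$. Hence $\kappa_1=m^2s_1^2/4\ge(1-\theta)^2R_1$, so $\pi_1\le2\theta R_1$ and $R_1\ge R^{\rm mon}/18$. Cauchy-Schwarz gives $q_1^2\le B_{11}\,q'Mq$, that is, $R_1\le2CS$. Thus $\mathcal W\ge CS\ge R^{\rm mon}/36$. In both cases $\mathcal W\ge\mathcal W^{\rm mon}/54$. $\square$

### 5.3 Discussion

A monopolist's customers receive surplus equal to half its revenue, but its survival depends on its profit. When design costs absorb most of revenue, a small rival can remove the profit and, with it, a much larger consumer surplus. This is Spence's selection problem.

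Propositions 4 and 5 show that, as $\theta\to0$, the worst-case share of welfare retained is of exact order $\theta$. They also show that two attributes are necessary and sufficient for that share to vanish. The loss is caused by redesign: had the incumbent's design been sunk, Proposition 2(i) would have ruled out any loss.

## 6 Numerical Example

The guarantee for consumers in Proposition 2(i) fails with two incumbents. Let their demands be

$$q_1=595-2p_1+p_2,\qquad q_2=-130+p_1-2p_2 .$$

An entrant offers a good used one-for-one with good 2. Its demand is $q_0=57-p_0-p_2$, and each unit sold adds one unit to the demand for good 2. This is Lemma 2 with $c=(0,1)$.

| | Prices of goods 1, 2, 0 | Quantities | Consumer surplus |
|---|---|---|---|
| Before entry | 150, 5, n/a | 300, 10, n/a | $93100/3$ |
| After entry | 151, 9, 24 | 302, 27, 24 | $92983/3$ |

Both rows satisfy Lemma 3. The only cross effects that lower demand arise after entry: doubling $p_2$ leaves 15 units of good 0, and doubling $p_0$ leaves 3 units of good 2. The entrant leads the weak incumbent to raise its price, the market leader follows, and consumers lose 39.

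With more incumbents the loss becomes large. Take $n=23$ in Proposition 3. Each incumbent faces demand $16-p_i$ and charges 8, so consumer surplus is 736. After one firm enters, each incumbent charges 13 and consumer surplus is halved, to 368. With $n=151$, one tenth remains.

## 7 Discussion and Conclusion

The view that entry benefits consumers is correct for one incumbent with a fixed design, and fails if either condition is dropped. With several incumbents and fixed designs, consumers can lose almost everything, although welfare falls by at most one ninth. With redesign, welfare can almost vanish as well.

The results have limits. The lower bounds use interior pricing formulas, so they do not cover price equilibria in which non-negativity constraints bind. In the examples of Sections 4 and 6, the entrant's design is given and not optimised. The exact consumer surplus ratio for large $n$ is located only between $16/(n+16)$ and $16/(n+9)$. Section 5 concerns pure equilibria and a single incumbent, and its constants are not claimed to be best possible. The worst case under redesign with several incumbents remains open.

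## A Appendix

### A.1 Proofs

*Lemma 1.* (i) The matrix $\tilde B^{-1}$ is a Schur complement in $\tilde M$, equal to $M$ minus a positive semidefinite matrix. Hence $\tilde B\succeq B$. The map $\operatorname{bd}$ preserves the semidefinite order and inversion reverses it, so $\tilde D\preceq D$.

(ii) Split $y=\sum_fy_f$ by firm. Then $y'Xy=|\sum_fX^{1/2}y_f|^2\le n\sum_fy_f'Xy_f=n\,y'\operatorname{bd}(X)y$.

(iii) By (ii), $B\preceq nD^{-1}$, so $0\prec D\preceq nM$. Diagonalise $M$ and $D$ simultaneously by congruence. $\square$

*Lemma 2.* Put $M=B^{-1}$ and $\delta=M\alpha$. Give the consumer the strictly concave gross utility

$$(x-cq_0)'\delta-\tfrac12(x-cq_0)'M(x-cq_0)+\beta q_0-\tfrac12q_0^2 .$$

At $q_0=0$ this is the pre-entry utility. In the variables $\bar x=x-cq_0$ and $q_0$, expenditure is $p'\bar x+(p_0+c'p)q_0$. The consumer's problem therefore separates, which gives the stated demands and surplus.

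The own-price slopes have magnitude $B_{ii}+c_i^2$ for incumbent $i$ and $1$ for the entrant. The first-order conditions are thus (3) and $p_0=q_0$. The choice of $\beta$ makes the entrant's demand equal to the chosen $q_0$.

For the last claim, change units so that $(\tilde M,\tilde\delta)$ becomes $(t^2\tilde M,t\tilde\delta)$, with $t^2\tilde M\succ I$. This leaves all revenues and surpluses unchanged. Let $S_0=(t^2\tilde M-I)^{1/2}$ and $b_0=tS_0^{-1}\tilde\delta\ne0$. Choose an orthogonal $U$ with $Ub_0>0$, and set $S=S_0U'$ and $b=Ub_0$. $\square$

*Lemma 3.* Let $M$ and $B$ refer to the whole market. The first-order condition is $q_i=B_{ii}p_i$, so firm $i$'s linear demand vanishes at $2p_i$. For own prices in $[p_i,2p_i]$, all linear demands are non-negative and so coincide with constrained demands. At higher prices the firm sells nothing.

Now let it cut its price by $\Delta>0$, and let $q+g$ be the constrained demand. The bundle $q$ remains feasible and $\delta-p=Mq$, so the consumer's optimality condition gives $g'Mg\le\Delta g_i$. Cauchy-Schwarz gives $g_i^2\le B_{ii}\,g'Mg$. Hence $g_i\le B_{ii}\Delta$, and the firm sells no more than under linear demand. Since $p_i$ is optimal under linear demand, no deviation is profitable. $\square$

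*Lemma 4.* Let firm $i$ replace $s_i$ by $s_i/\sqrt\eta$, at cost $\kappa_i/\eta$. Rescaling the unit of good $i$ does not affect revenues. After this rescaling, $\delta$ is unchanged and $M$ becomes $M+(\eta-1)e_ie_i'$. Let dots denote derivatives at $\eta=1$. Equilibrium requires $\kappa_i=-\dot R_i$.

Define

$$P=D^{1/2}BD^{1/2},\qquad A=D^{1/2}(M+D)^{-1}D^{1/2}=P(I+P)^{-1}.$$

The matrix $P$ is positive definite with unit diagonal. From $\dot B=-Be_ie_i'B$ we get $\dot d_j=d_jP_{ij}^2/d_i$, and in particular $\dot d_i=1$. From (1), $\dot q=-(M+D)^{-1}(e_ie_i'+\dot D)q$. Substituting into $\dot R_i=q_i^2+2d_iq_i\dot q_i$ gives

$$\kappa_i=(2A_{ii}-1)\,q_i^2+2\,\frac{q_i}{\sqrt{d_i}}\sum_jA_{ij}P_{ij}^2\sqrt{d_j}\,q_j .$$

The scalar inequality $t/(1+t)\le(1+t)/4$ gives $A\preceq(I+P)/4$, so $A_{ii}\le\frac12$. By the Schur product theorem, entrywise products $\circ$ of positive semidefinite matrices are positive semidefinite. Since $0\preceq A\preceq I$,

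$$0\preceq A\circ P\circ P\preceq I\circ P\circ P=I .$$

Summing over $i$, and using $d_i\ge1$ and $M\succeq I$,

$$\sum_i\kappa_i\le2\,|D^{-1/2}q|\,|D^{1/2}q|\le2XY,\qquad X:=\sqrt{2CS},\quad Y:=\sqrt R .$$

Profits are non-negative, so $\mathcal W\ge\frac12X^2+\max\{0,\,Y^2-2XY\}$, while $V=X^2+Y^2$. If $Y\le2X$, then $V\le5X^2\le10\,\mathcal W$. Otherwise, $10\,\mathcal W-V\ge(Y-2X)(9Y-2X)\ge0$. $\square$
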